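# The Exact Range of Training-free Fusion for Group-and-Shuffle Orthogonal Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal adapters with the Group-and-Shuffle ($\mathcal{GS}$) structure can be merged without training by interpolating their diagonal blocks. However, an adapter does not determine its blocks, and this raises a question: how far from the identity can adapters be before no continuous rule can merge them inside the $\mathcal{GS}$ class? In this paper we answer it for every permutation and all block sizes. A continuous fusion rule for the adapters with $\|A-I\|_2\le\rho$ exists if and only if $\rho<2\cos(\pi/g)$, where $g$ is the girth of the graph recording which blocks of the two factors overlap. For blocks of size at least three, the perfect shuffle has the smallest possible range, $\sqrt2$, while other permutations with the same parameter count can do better. Additionally, we show that one polar decomposition followed by interpolation of Cayley parameters covers the whole range of the perfect shuffle.

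## 1. Introduction

Orthogonal fine-tuning [4] adapts a pre-trained layer $W$ by replacing it with $AW$, where $A$ is orthogonal. The $\mathcal{GS}$ parametrization [3] makes this cheap by writing $A$ as a product of two block-diagonal factors, one of them conjugated by a permutation. Aliev et al. [1] showed that these matrices form a manifold. They also proposed OrthoFuse, which merges a concept adapter with a style adapter block by block, so that the result is again a $\mathcal{GS}$ matrix.

Block-wise merging acts on the stored factors, and different factors can represent the same adapter. For example, Appendix B gives one adapter with two opposite sets of Cayley parameters. Averaging these two descriptions of the same model returns the identity and erases the fine-tuning.

One would like a rule that depends only on the adapters and depends on them continuously. Without the $\mathcal{GS}$ constraint, the Cayley transform provides such a rule for all matrices with $\|A-I\|_2<2$. To our knowledge, it has not been asked how much of this range survives when the result must keep the $\mathcal{GS}$ structure.

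In this work we show that the answer depends on a single integer: the length $g$ of the shortest cycle of overlapping blocks. Continuous fusion is possible exactly when the rotation angles are bounded by a number below $\pi-2\pi/g$, the interior angle of a regular $g$-gon. Our contributions are the following:

- We construct a continuous fusion rule on every spectral ball of radius below $2\cos(\pi/g)$, for arbitrary permutations and block sizes.
- We prove that no rule exists at this radius, and that every rule becomes unstable as it is approached.
- For the perfect shuffle, we give a closed-form alignment step after which the accelerated interpolation of [1] has the largest possible range. When $n\ge b^2$, for dimension $n$ and block size $b\ge3$, its Lipschitz constant near the threshold is optimal up to a factor of $16$.

## 2. Related Work

**Adapter Merging.** OrthoFuse [1] interpolates blocks along geodesics or in Cayley coordinates, and its analysis concerns blocks near the identity. Yang et al. [6] merge orthogonal adapters in the Lie algebra. Aligning parameter symmetries before merging is the idea of Git Re-Basin [7], and TwistedMerge [8] develops cohomological diagnostics for merging. We determine the range of all continuous rules on the $\mathcal{GS}$ class.

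**Geometry of Structured Matrices.** The $\mathcal{GS}$ class generalizes Monarch matrices [5]. Its description as a group orbit is due to [1]. Aliev and Rakhuba [2] derive tangent projections and retractions, and treat geodesics when the stabilizer is finite. Yoshizawa [9] describes the ambiguity of a Monarch factorization by the table of block intersection sizes. Our graph is the support of that table.

**Topological and Spectral Methods.** A fusion rule is a local motion planner in the sense of Farber [10]. Obstructions to continuous averaging go back to Eckmann [11], and related obstructions affect rotation representations in learning [12].

Our proof views the blocks as scattering matrices on a metric graph, as in [13]. The extremal example is a split-step quantum walk [14] on a cycle. For walks on a line, reflection coefficients are known to carry topological indices [15]. We borrow the tangent potential in Lemma 2 from proofs of Gromov's band-width inequality [16, 17], and the idea of reading an invariant from a finite window from the spectral localizer [18].

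## 3. Preliminaries

### 3.1. $\mathcal{GS}$-orthogonal matrices

The adapters of [1, 3] have the form $P^\top LPR$, where $P$ is a permutation matrix and $L,R$ are orthogonal and block-diagonal. We absorb the conjugation into $L$ and allow arbitrary block sizes.

Thus we fix two partitions of $\{1,\dots,n\}$, into *$L$-blocks* and *$R$-blocks*. A *cell* is a nonempty intersection of an $L$-block and an $R$-block. Let $G_L$, $G_R$ and $G_0=G_L\cap G_R$ be the groups of orthogonal matrices that are block-diagonal for the $L$-blocks, the $R$-blocks and the cells. The adapter class is
$$\mathcal M=\{LR:\ L\in G_L,\ R\in G_R\}.$$
The factorizations of a given $A=LR$ are exactly
$$(LD,\ D^\top R),\qquad D\in G_0. \tag{1}$$
Up to transposing $R$, the map $(L,R)\mapsto LR$ is the orbit map of a compact Lie group action [1, Appendix A]. It is therefore a fiber bundle. In particular, homotopies in $\mathcal M$ lift to the factors, and a continuous function of $(L,R)$ that is invariant under (1) is a continuous function of $A$.

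Let $\Pi_L,\Pi_R,\Pi_0$ set to zero all entries outside the corresponding diagonal blocks. Then
$$\begin{aligned}
\Pi_L(LR)&=L\,\Pi_0(R), & \Pi_0(LR)&=\Pi_0(L)\Pi_0(R),\\
\Pi_R(LR)&=\Pi_0(L)\,R, & \Pi_0(RL)&=\Pi_0(R)\Pi_0(L).
\end{aligned} \tag{2}$$
We also use the identity
$$\|LR-I\|_2=\|R-L^\top\|_2. \tag{3}$$

The Cayley transform $\operatorname{Cay}(K)=(I-K)^{-1}(I+K)$ is a homeomorphism from the skew-symmetric matrices onto the orthogonal matrices without eigenvalue $-1$. Its inverse is $B\mapsto I-2(I+B)^{-1}$. Both maps preserve block structure.

### 3.2. The block graph

**Definition 3.1.** The *block graph* $\Gamma$ has one vertex for each $L$-block and one for each $R$-block. Each cell gives one edge, joining the two blocks that contain it. The *girth* $g$ is the length of a shortest cycle of $\Gamma$, with $g=\infty$ for a forest. We put
$$\rho_*=2\cos(\pi/g).$$

The graph is simple and bipartite, so a finite $g$ is even and at least $4$.

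### 3.3. Fusion rules

Let $\mathcal B_\rho=\{A\in\mathcal M:\|A-I\|_2\le\rho\}$ for $0\le\rho\le2$. These are the adapters whose rotation angles are at most $2\arcsin(\rho/2)$.

**Definition 3.2.** A *fusion rule* on $\mathcal B_\rho$ is a continuous map $F:\mathcal B_\rho\times\mathcal B_\rho\times[0,1]\to\mathcal M$ with
$$F(A_C,A_S,0)=A_C,\qquad F(A_C,A_S,1)=A_S.$$
It is *balanced* if $F(A,A,t)=A$ and $F(A_C,A_S,t)=F(A_S,A_C,1-t)$.

We write $\operatorname{Lip}(F)$ for the least constant such that, for every $t$, changing each input by at most $\delta$ changes the output by at most $\operatorname{Lip}(F)\,\delta$. All changes are measured in the spectral norm.

## 4. Method

Our main result determines when fusion is possible.

**Theorem 1.** *A fusion rule on $\mathcal B_\rho$ exists if and only if $\rho<2\cos(\pi/g)$. In that case a balanced rule exists.*

The difficulty in constructing a rule is to resolve the ambiguity (1) continuously, and in such a way that every factor has Cayley coordinates. The next theorem does this.

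**Theorem 2.** *Let $\rho<\rho_*$. There are $m\ge0$ and continuous maps*
$$U:\mathcal B_\rho\to G_L,\qquad C_1,\dots,C_m:\mathcal B_\rho\to G_0,\qquad V:\mathcal B_\rho\to G_R,$$
*none of whose values has eigenvalue $-1$, such that*
$$A=U(A)\,C_1(A)\cdots C_m(A)\,V(A). \tag{4}$$
*If every cell is a single index, one can take $m=0$.*

*Proof.* See Appendix A. ∎

The girth enters because every open ball of radius $g/2$ in $\Gamma$ is a tree. We send a damped wave into each branch of this tree and extract an orthogonal matrix from its reflection. The condition $\rho<\rho_*$ ensures that this matrix is well defined.

In the other direction, a shortest cycle forces every rule to separate two nearby inputs.

**Theorem 3.** *Let $g<\infty$ and $\rho_*/\sqrt2\le\rho\le\rho_*$. There are $A_+,A_-\in\mathcal B_\rho$ with*
$$\|A_+-A_-\|_2\le2\sqrt{\rho_*^2-\rho^2}$$
*such that every fusion rule on $\mathcal B_\rho$ satisfies, for some $t$,*
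$$\|F(I,A_+,t)-F(I,A_-,t)\|_2\ge\sqrt2 .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Suppose $\rho<\rho_*$. Let $K_0(A),\dots,K_{m+1}(A)$ be the inverse Cayley transforms of the factors in (4). Then the ordered product
$$F(A_C,A_S,t)=\prod_{j=0}^{m+1}\operatorname{Cay}\big((1-t)K_j(A_C)+tK_j(A_S)\big) \tag{5}$$
is a balanced fusion rule. Its value lies in $\mathcal M$ because the last factor is in $G_R$ and all the others are in $G_L$.

Suppose $\rho\ge\rho_*$. A rule on $\mathcal B_\rho$ would restrict to a rule on $\mathcal B_{\rho_*}$. If $g<\infty$, Theorem 3 then gives equal inputs with different outputs, which is impossible. If $g=\infty$, then $\mathcal B_{\rho_*}=\mathcal M$ contains matrices of both determinants, and no path joins them. ∎

Formula (5) also merges any number of adapters if one takes weighted averages of the $K_j$.

### 4.1. Practical Implementation

Below radius $\sqrt2$ the factorization has a closed form for every permutation. When $g=4$, this is the entire range allowed by Theorem 1.

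**Goal.** We are given arbitrary factorizations of $A_C,A_S\in\mathcal B_\rho$, where $\rho<\sqrt2$. We want a fused adapter that does not depend on these factorizations.

**Algorithm.**

1. **Alignment.** For each adapter $A=LR$, compute the orthogonal polar factor $D$ of $\Pi_0(L^\top+R)$. Set $U=LD$ and $V=D^\top R$.
2. **Interpolation.** Interpolate the Cayley parameters of $U$ and $V$ linearly, as in (5) with $m=0$.

Step 1 takes one small polar decomposition per cell. For a cell with a single index, it only reads the sign of $L_{ii}+R_{ii}$. Step 2 is the Cayley-space merge of [1].

**Proposition 1.** *Let $\rho<\sqrt2$ and $\kappa=1-\rho^2/2$. The algorithm defines a balanced fusion rule on $\mathcal B_\rho$. If every cell is a single index, then $\operatorname{Lip}(F)\le8/\sqrt\kappa$.*

*Proof.* See Appendix C. ∎

For $g=4$ and $1\le\rho<\sqrt2$, Theorem 3 shows that every rule has $\operatorname{Lip}(F)\ge1/(2\sqrt\kappa)$. The bound in Proposition 1 is therefore optimal up to a factor of $16$, independently of the dimension.

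The exact spectra restoration $B\mapsto\exp(\eta(t)\log B)$ of [1] can be applied after Step 2. The interpolated blocks have no eigenvalue $-1$, and $\eta(0)=\eta(1)=1$, so the result is still a fusion rule.

## 5. Comparison of Permutations

Table 1 lists the range for several permutations with blocks of size $b$.

| Permutation | Girth | Radius $\rho_*$ | Limiting angle |
|---|---|---|---|
| Perfect shuffle, $b\ge3$, $n/b\ge2$ | $4$ | $\sqrt2$ | $\pi/2$ |
| Any permutation allowing a fully dense product, $n/b\ge2$ | $4$ | $\sqrt2$ | $\pi/2$ |
| Affine shuffle, $n=b^3$, $b\ge3$ a prime power | $6$ | $\sqrt3$ | $2\pi/3$ |
| Identity (block-diagonal adapters) | $\infty$ | $2$ | $\pi$ |

*Table 1. The range of continuous fusion.*

**Perfect shuffle.** Put $k=n/b$. The $R$-blocks are the runs $\{bi,\dots,bi+b-1\}$ for $0\le i<k$, and the $L$-blocks are the residue classes modulo $k$. The cells are single indices exactly when $n\ge b^2$.

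Let $d=\gcd(b,k)$. If $d>1$, runs $0$ and $k/d$ both meet the residues $0$ and $1$. If $d=1$, choose $i$ with $bi\equiv1\pmod k$. Then runs $0$ and $i$ both meet the residues $1$ and $2$. In either case $g=4$.

**Dense products.** The entry $(LR)_{ij}$ can be nonzero only if the $L$-block of $i$ meets the $R$-block of $j$. A fully dense product therefore forces $\Gamma$ to be complete bipartite, which gives the smallest range.

**Affine shuffle.** Label the indices by $(u,v,x)\in\mathbb F_b^3$. Form the $L$-blocks by fixing the line $(u,v)$, and the $R$-blocks by fixing the point $(x,ux+v)$. Two lines share at most one point, so there is no $4$-cycle. Three points of the parabola $y=x^2$ give a $6$-cycle.

This class has the same number of parameters as the perfect shuffle with $n=b^3$, and the same $b^2$ generically nonzero entries per column. Its limiting angle is one third larger.

With single-index cells, the order $n\approx b^3$ is necessary for any improvement. If there is no $4$-cycle, each $L$-block has $b(b-1)$ distinct $L$-blocks at distance two, so $n\ge b(b^2-b+1)$.

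## 6. Conclusion

We determined the range in which $\mathcal{GS}$-orthogonal adapters can be fused continuously within their class. The threshold is $2\cos(\pi/g)$, so the dimension, the block sizes and the permutation matter only through the girth. For the perfect shuffle, aligning the factors before interpolation attains this limit. Going further requires a different block graph, which gives a criterion for designing adapters that are meant to be merged.

# Supplementary Material

## A. Proof of Theorem 2

We only use that $\Gamma$ has no cycle shorter than $g$. If $\Gamma$ is a forest, we therefore replace $g$ by any even integer $g\ge4$ with $\rho<2\cos(\pi/g)$. Put $\lambda=\pi/g$ and $h=g/2$, and fix $(L,R)$ with $LR\in\mathcal B_\rho$.

### A.1. Waves on the block graph

Identify each edge $e$ with $[0,1]$, placing $0$ at its $L$-block and $1$ at its $R$-block. Let $\mathbb R^e$ be the coordinate space of the cell $e$.

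A *wave* $\psi=(x,y)$ assigns to each edge two continuous, piecewise $C^1$ functions $x_e,y_e:[0,1]\to\mathbb R^e$. Assembled into $\mathbb R^n$-valued functions, they must satisfy
$$x(0)=-Ly(0),\qquad y(1)=Rx(1). \tag{6}$$
Think of $x$ as traveling toward the $R$-blocks and of $y$ as traveling toward the $L$-blocks. Then (6) consists of one condition per vertex: the departing values are an orthogonal transform of the arriving values.

Define
$$Q(\psi,\phi)=\int\big(\langle\psi',\phi'\rangle-\lambda^2\langle\psi,\phi\rangle\big),\qquad Q(\psi)=Q(\psi,\psi).$$

**Lemma 1.** *Every nonzero wave satisfies $Q(\psi)>0$.*

*Proof.* Write each $f\in\{x,y\}$ as $f_0+f_1$, where $f_0''=-\lambda^2f_0$ and $f_1(0)=f_1(1)=0$. Integration by parts gives $Q(f_0,f_1)=0$ and
$$Q(f_0)=\frac{\lambda}{\sin\lambda}\Big(\cos\lambda\,\big(|f(0)|^2+|f(1)|^2\big)-2\langle f(0),f(1)\rangle\Big).$$
Wirtinger's inequality gives $Q(f_1)\ge(\pi^2-\lambda^2)\int|f_1|^2$. With $\xi=x(1)$ and $\zeta=y(0)$, condition (6) yields
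$$Q(x_0)+Q(y_0)=\frac{2\lambda}{\sin\lambda}\Big(\cos\lambda\,\big(|\xi|^2+|\zeta|^2\big)-\langle(R-L^\top)\xi,\zeta\rangle\Big).$$
By (3), $\|R-L^\top\|_2<2\cos\lambda$, so this is positive unless $\xi=\zeta=0$. In that case $x_0=y_0=0$, and the Wirtinger terms give the claim. ∎

Let $o$ be any point of the metric graph. The open ball of radius $h$ about $o$ is a tree. Indeed, two different non-backtracking paths from $o$, of lengths less than $h$ and with the same endpoint, would contain a cycle shorter than $g$.

Cutting this tree at $o$ gives the *branches* at $o$. A point inside an edge has two branches, and a vertex has one for each incident edge. The edge along which a branch starts is its *root cell*.

A *wave on a branch* must satisfy (6) at the vertices of the branch other than $o$, and must tend to zero as the distance from $o$ tends to $h$. For such waves, $Q$ is integrated over the branch.

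**Gluing.** Take one wave on each branch at $o$. Suppose their values at $o$ agree, if $o$ is inside an edge, or satisfy (6), if $o$ is a vertex. Extension by zero gives a wave on $\Gamma$. By Lemma 1, if all these branch waves have $Q\le0$, then all of them vanish.

### A.2. Damped waves

Fix a branch with root cell $e$, and let $r$ be the distance from $o$. At each point, one of $x,y$ travels away from $o$. Call it $\psi^{\rm out}$, and call the other $\psi^{\rm in}$. Define the flux
$$\Phi_r(\psi,\phi)=\sum\big(\langle\psi^{\rm out},\phi^{\rm out}\rangle-\langle\psi^{\rm in},\phi^{\rm in}\rangle\big),$$
where the sum is over the points of the branch at distance $r$. The vertex conditions are orthogonal, so $\Phi_r$ extends continuously across vertices. It tends to $0$ as $r\to h$. The form $\Phi_0$ depends only on the values at $o$.

**Lemma 2.** *The branch carries two $|e|$-dimensional spaces of waves, $\mathcal V_+$ and $\mathcal V_-$, such that:*

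1. *$Q\le0$ on $\mathcal V_+$ and on $\mathcal V_-$;*
2. *$\Phi_0$ is positive definite on $\mathcal V_+$ and negative definite on $\mathcal V_-$;*
3. *$\Phi_0(\mathcal V_+,\mathcal V_-)=0$.*

*Proof.* Put $c(r)=\cos\lambda r$ and $\mu(r)=\lambda\tan\lambda r$. Then
$$c(h)=0,\qquad \mu(0)=0,\qquad \mu'=\lambda^2+\mu^2.$$
Let $\mathcal V_\pm$ consist of the waves on the branch that satisfy
$$\frac{d\psi^{\rm out}}{dr}=\mp\mu\,\psi^{\rm out},\qquad \frac{d\psi^{\rm in}}{dr}=\pm\mu\,\psi^{\rm in}. \tag{7}$$
Exchanging "out" with "in" and transposing the vertex matrices exchanges the two systems. For the dimension and for properties 1 and 2, it is therefore enough to treat $\mathcal V_+$.

The vertices cut the branch into segments. On a segment $f$ whose far end is at distance $r_f$, a wave in $\mathcal V_+$ has the form
$$\psi^{\rm out}=c(r)\,p_f,\qquad \psi^{\rm in}=\frac{c(r_f)^2}{c(r)}\,q_f, \tag{8}$$
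with constant vectors $p_f,q_f$. Call $f$ *terminal* if $r_f=h$. On a terminal segment, decay at $h$ forces $\psi^{\rm in}=0$, in agreement with (8).

Write $\Phi(r)=\Phi_r(\psi,\psi)$, and let $N(r)$ be the sum of $|\psi|^2$ over the points at distance $r$. Equation (7) gives $\Phi'=-2\mu N$. Hence
$$\Phi(0)=2\int_0^h\mu N\,dr>0\qquad\text{for }\psi\ne0,$$
which proves property 2. In particular, $\psi^{\rm out}(o)=0$ implies $\psi=0$.

Given $\psi^{\rm out}(o)$, the vertex conditions form a square linear system for the departing values at the vertices other than $o$. We have just shown that its homogeneous version has only the zero solution. Thus $\psi\mapsto\psi^{\rm out}(o)$ is an isomorphism $\mathcal V_+\to\mathbb R^e$.

Next, (7) gives $Q(\psi)=\int_0^h(\mu^2-\lambda^2)N\,dr$. Since $\Phi\le N$,
$$(\mu\Phi)'=(\lambda^2+\mu^2)\Phi-2\mu^2N\le(\lambda^2-\mu^2)N.$$
The continuous function $\mu\Phi$ vanishes at $0$. It tends to zero at $h$, because $\Phi=O(c^2)$ there. Integration gives $0\le-Q(\psi)$, which is property 1.

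Finally, let $\psi\in\mathcal V_+$ and $\phi\in\mathcal V_-$. By (7), $\Phi_r(\psi,\phi)$ has zero derivative between vertices. It is continuous and tends to zero at $h$, which proves property 3. ∎

By properties 2 and 3, $\Phi_0$ is nondegenerate on $\mathcal V_+\oplus\mathcal V_-$. Evaluation at $o$ is therefore injective on this space.

### A.3. An orthogonal matrix for each branch

Give $\mathcal V_\pm$ the inner products $\langle\cdot,\cdot\rangle_\pm=\pm\Phi_0$. Define $\Xi:\mathcal V_+\to\mathcal V_-$ by
$$Q(\psi,\phi)=-\langle\Xi\psi,\phi\rangle_-,\qquad \psi\in\mathcal V_+,\ \phi\in\mathcal V_-.$$

**Lemma 3.** *The map $\Xi$ is invertible.*

*Proof.* Suppose $\Xi\psi=0$ with $\psi\ne0$. Then $Q\le0$ on $\mathbb R\psi\oplus\mathcal V_-$. The values of these waves at $o$ form a space of dimension $|e|+1$. On every other branch at $o$, take that branch's space $\mathcal V_+$.

If $o$ is inside $e$, we have subspaces of dimensions $|e|+1$ and $|e|$ in $\mathbb R^e\oplus\mathbb R^e$. They have a nonzero common vector.

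If $o$ is a block of size $b$, the values from all its branches form a space of dimension $b+1$ in $\mathbb R^{2b}$. This space has a nonzero vector in the $b$-dimensional solution space of the vertex condition.

In both cases we obtain compatible branch waves with $Q\le0$ that are not all zero. This contradicts gluing. ∎

Let $\Xi=O|\Xi|$ be the polar decomposition, so that $O:\mathcal V_+\to\mathcal V_-$ is an isometry. Set
$$\mathcal W=\{\psi+O\psi:\ \psi\in\mathcal V_+\}.$$
By Lemma 2,
$$Q(\psi+O\psi)\le2Q(\psi,O\psi)=-2\langle|\Xi|\psi,\psi\rangle_+\le0, \tag{9}$$
and $\Phi_0$ vanishes on $\mathcal W$. The values of $\mathcal W$ at $o$ thus form an $|e|$-dimensional space on which $|x|=|y|$. Such a space is the graph of an orthogonal matrix.

We apply this construction to two families of branches.

- For $0\le s\le\frac12$, take the branch that starts at the point $s$ of $e$ and heads toward the $R$-block. Write its graph as $y=\sigma_{s,e}\,x$.
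- For $\frac12\le s\le1$, take the branch that starts at $s$ and heads toward the $L$-block. Write its graph as $x=-\tau_{s,e}\,y$.

Assembling all cells gives matrices $\sigma_s,\tau_s\in G_0$.

**Lemma 4.** *The matrices $\sigma_s,\tau_s$ are continuous in $(s,L,R)$. Under (1), they become $D^\top\sigma_s$ and $\tau_sD$.*

*Proof.* The substitution $(x,y)\mapsto(x,D^\top y)$ takes waves for $(L,R)$ to waves for $(LD,D^\top R)$. It preserves $Q$, the flux and (7). This proves the second claim.

We prove continuity for $\sigma_s$; the argument for $\tau_s$ is the same. Number the segments of the branch by their level $j=1,2,\dots$, counted from the root. For $0<s\le\frac12$, a segment of level $j\le h$ ends at a vertex at distance $j-s$, and the segments of level $h+1$ are terminal.

By (8), the vertex condition at the end of a segment $f$ of level $j\le h$ reads
$$\big(q_f,\ (p_{f'})_{f'}\big)=B_f\big(p_f,\ (\theta_j\,q_{f'})_{f'}\big). \tag{10}$$
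Here $f'$ runs over the segments following $f$, the matrix $B_f$ is the relevant block of $R$ or $-L$, and
$$\theta_j=\frac{c(j+1-s)^2}{c(j-s)^2}\quad(j<h),\qquad \theta_h=0.$$

These coefficients extend continuously to $s=0$, where $\theta_{h-1}=0$. There the equations of levels below $h$ are exactly the vertex conditions of the branch with $s=0$. The equations of level $h$ only assign values to unknowns that affect neither that wave nor the other equations. So, given $p_e$, system (10) has a unique solution for every $s\in[0,\frac12]$, and this solution is continuous in $(s,L,R)$. The same holds for the coefficients $\tilde p_f,\tilde q_f$ of $\phi\in\mathcal V_-$, defined by (8) with "out" and "in" exchanged.

Use $p_e$ and $\tilde p_e$ as coordinates on $\mathcal V_+$ and $\mathcal V_-$. The values at $o$ and the two inner products are then continuous. If $r_f^0$ denotes the distance to the near end of $f$, equations (7) and (8) give
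$$Q(\psi,\phi)=-\sum_{\operatorname{level}(f)\le h}c(r_f)^2\big(\mu(r_f)-\mu(r_f^0)\big)\big(\langle p_f,\tilde q_f\rangle+\langle q_f,\tilde p_f\rangle\big).$$
Terminal segments contribute zero. The function $c^2\mu=\lambda\sin\lambda r\cos\lambda r$ extends continuously by zero at $h$, so the formula remains valid and continuous at $s=0$.

Hence $\Xi$ is continuous. By Lemma 3, so are its polar factor and $\sigma_s$. ∎

### A.4. The factorization

**Lemma 5.** *None of $L\sigma_0$, $\tau_1R$ and $\tau_{1/2}\sigma_{1/2}$ has eigenvalue $-1$.*

*Proof.* Suppose $L\sigma_0z=-z$ with $z\ne0$. We may assume that $z$ is supported on one $L$-block. On the branches at this block, choose the waves in $\mathcal W$ with values $x=z$ and $y=\sigma_0z$. These values satisfy $x=-Ly$, and each wave has $Q\le0$ by (9). This contradicts gluing.

For $\tau_1R$, use $x=z$ and $y=Rz$ at an $R$-block. For $\tau_{1/2}\sigma_{1/2}$, use $x=z$ and $y=\sigma_{1/2}z$ at the midpoint of an edge. ∎

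Now write
$$A=(L\sigma_0)\,(\sigma_0^\top\sigma_{1/2})\,(\tau_{1/2}\sigma_{1/2})^\top\,(\tau_{1/2}\tau_1^\top)\,(\tau_1R).$$
The set of pairs $(L,R)$ with $LR\in\mathcal B_\rho$ is compact, so $\sigma_s$ and $\tau_s$ are uniformly continuous. A sufficiently fine subdivision in $s$, independent of $A$, therefore splits the second and fourth factors into terms $\sigma_s^\top\sigma_{s'}$ and $\tau_s\tau_{s'}^\top$ within distance $1$ of $I$.

By Lemma 4, every resulting factor is invariant under (1), and so is a continuous function of $A$. By Lemma 5 and the choice of subdivision, none has eigenvalue $-1$. This gives (4) with $U=L\sigma_0$ and $V=\tau_1R$.

If all cells are single indices, $G_0$ consists of diagonal sign matrices. The only one without eigenvalue $-1$ is $I$, so the middle factors disappear. ∎

## B. Proof of Theorem 3

Choose one index from each cell of a shortest cycle, and renumber these indices $1,\dots,g$ in cyclic order. We may assume that $2j-1$ and $2j$ share an $L$-block, while $2j$ and $2j+1$ share an $R$-block, with indices taken modulo $g$. Let $E$ be the coordinate projector onto these indices.

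Let $S$ be the cyclic shift of these coordinates, extended by zero, with the sign of one entry chosen so that $S^g=-i^gE$. The number $-i^g$ is real because $g$ is even. The nonzero eigenvalues of $S$ are the numbers $i\omega$ with $\omega^g=-1$. Thus $J=S-S^\top$ satisfies
$$\|J\|_2=2\max_{\omega^g=-1}|\operatorname{Re}\omega|=\rho_*.$$

Split $J=J_L+J_R$ according to the two families of pairs. Then $J_L^2=J_R^2=-E$. Put
$$L(\alpha)=e^{\alpha J_L}=I-E+E\cos\alpha+J_L\sin\alpha,\qquad R(\alpha)=e^{\alpha J_R},\qquad A(\alpha)=L(\alpha)R(\alpha).$$
Direct expansion gives
$$R(\alpha)-L(\alpha)^\top=J\sin\alpha,\qquad A(\alpha)-A(-\alpha)=J\sin2\alpha. \tag{11}$$

Choose $\alpha_0\in[\pi/4,\pi/2]$ with $\rho_*\sin\alpha_0=\rho$, and let $A_\pm=A(\pm\alpha_0)$. By (3) and (11), $A(\alpha)\in\mathcal B_\rho$ for $|\alpha|\le\alpha_0$, and
$$\|A_+-A_-\|_2=\rho_*\sin2\alpha_0\le2\sqrt{\rho_*^2-\rho^2}.$$

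Let $F$ be a fusion rule. Lift the homotopy $F(I,A(\alpha),t)$ to continuous factors $L_t(\alpha),R_t(\alpha)$ that equal $I$ at $t=0$. Let $e$ be the cell containing index $1$. Define $d(t)$ as the determinant of the diagonal $e$-block of
$$L_t(-\alpha_0)^\top L_t(\alpha_0).$$
Then $d(0)=1$. By (1), $L_1(\alpha)=L(\alpha)D(\alpha)$ for a continuous path $D(\alpha)$ in $G_0$. The determinant of the $e$-block of $D(\alpha)$ is a constant sign, so
$$d(1)=\cos2\alpha_0\le0.$$
Hence $d(t)=0$ for some $t$.

At this $t$, write $L_\pm=L_t(\pm\alpha_0)$ and $R_\pm=R_t(\pm\alpha_0)$, and set
$$Z=(L_-^\top L_+)(R_+R_-^\top).$$
By (2), the $e$-block of $Z$ is singular. There is thus a unit vector $z$ supported on $e$ with $\langle z,Zz\rangle=0$. Since $Z$ is orthogonal,
$$\|L_+R_+-L_-R_-\|_2=\|Z-I\|_2\ge|Zz-z|=\sqrt2. \qquad ∎$$

**Remark 1.** The adapter $A(\pi/2)=A(-\pi/2)$ has the Cayley parameters $(J_L,J_R)$ and also $(-J_L,-J_R)$. This is the example from the introduction.

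## C. Proof of Proposition 1

Call a matrix $M$ *$\kappa$-positive* if $\langle z,Mz\rangle\ge\kappa|z|^2$ for all real $z$. This property is preserved by $\Pi_L,\Pi_R,\Pi_0$. Every $A=LR\in\mathcal B_\rho$ has it, because
$$\langle z,Az\rangle=|z|^2-\tfrac12|Az-z|^2.$$
So does $RL=L^\top AL$.

**The alignment is continuous.** Let $H=\Pi_0(L^\top+R)$. By (2),
$$|Hz|^2\ge4\big\langle\Pi_0(L)^\top z,\ \Pi_0(R)z\big\rangle=4\langle z,\Pi_0(A)z\rangle\ge4\kappa|z|^2. \tag{12}$$
Thus $H$ is invertible and its polar factor is continuous. Under (1), $H$ and its polar factor are both multiplied on the left by $D^\top$. Hence $U$ and $V$ are continuous functions of $A$ alone.

**The aligned factors have Cayley coordinates.** Put $X=\Pi_0(U)$ and $Y=\Pi_0(V)$. By construction, $T=X^\top+Y=X+Y^\top$ is symmetric positive definite. By (2), $XY$ and $YX$ are $\kappa$-positive. Therefore so are
$$TY=XY+Y^\top Y\qquad\text{and}\qquad YT=YX+YY^\top.$$
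Let $z$ be a unit eigenvector of $(Y+Y^\top)/2$ with eigenvalue $\nu$. Then
$$2\nu\langle z,Tz\rangle=\langle z,(TY+YT)z\rangle>0.$$
So $Y$ has positive definite symmetric part. The identities $TX=X^\top X+YX$ and $XT=XX^\top+XY$ give the same conclusion for $X$.

If $Uz=-z$ with $z\ne0$, then
$$\langle z,\Pi_L(A)z\rangle=\langle z,UYz\rangle=-\langle z,Yz\rangle<0,$$
a contradiction. Similarly, $\Pi_R(A)=XV$ excludes the eigenvalue $-1$ for $V$. Thus (5) defines a balanced fusion rule.

**The Lipschitz bound.** Suppose all cells are single indices. Then $X$ and $Y$ are positive diagonal matrices. We first show that
$$\|U-I\|_2\le\|A-I\|_2,\qquad \|V-I\|_2\le\|A-I\|_2. \tag{13}$$
Let $\vartheta<\pi/2$ be the largest rotation angle of $A$. Since $A$ is normal, $z^*Az$ lies in the convex sector $|\arg w|\le\vartheta$ for every complex $z$. Summing over blocks gives the same property for $\Pi_L(A)=UY$. If $Uz=\omega z$ with $z\ne0$, then $z^*UYz=\omega\,z^*Yz$, so $|\arg\omega|\le\vartheta$. The same argument with $XV$ handles $V$ and proves (13).

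Now let $A'\in\mathcal B_\rho$ have aligned factors $U',V'$, and put $\delta=\|A-A'\|_2$. Suppose first that $\delta<\sqrt\kappa$. Applying (13) to $U^\top A'V^\top\in\mathcal B_\delta$ gives
$$A'=(UU_1)(V_1V),\qquad \|U_1-I\|_2\le\delta,\quad\|V_1-I\|_2\le\delta.$$
By (12), the diagonal entries of $(UU_1)^\top+V_1V$ are at least $2\sqrt\kappa-2\delta>0$. This factorization is therefore already aligned, so $\|U-U'\|_2\le\delta$ and $\|V-V'\|_2\le\delta$.

If $\delta\ge\sqrt\kappa$, both differences are at most $2\le2\delta/\sqrt\kappa$. Hence $U$ and $V$ are $(2/\sqrt\kappa)$-Lipschitz functions of $A$.

By (13), each aligned factor $B$ satisfies $\|(I+B)^{-1}\|_2\le1/\sqrt2$. The resolvent identity shows that $\operatorname{Cay}^{-1}$ is $1$-Lipschitz on such matrices, and that $\operatorname{Cay}$ is $2$-Lipschitz on skew-symmetric matrices. Adding the errors of the two factors in (5) gives $\operatorname{Lip}(F)\le8/\sqrt\kappa$. ∎

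## D. Limitations

The results concern two-factor adapters and worst-case inputs. We report no image-generation experiments, and the obstruction does not conflict with the observations of [1] on adapters near the identity. Our fused adapter always lies in $\mathcal M$, but we do not show that it stays in $\mathcal B_\rho$. The threshold is exact for every block structure, whereas matching Lipschitz bounds are proved only for girth four with single-index cells.
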